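\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A least-squares proof of the duality theorem for an abstract inf-sup problem of limit analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sysala, Haslinger, Reddy and Repin proved that an inf-sup condition on a convex cone excludes a duality gap in an abstract problem of limit analysis and makes the dual problem solvable. We prove their theorem, under the same assumptions, by solving one constrained least-squares problem and using its residual as a test element in the primal problem. No minimax theorem, auxiliary Lagrangian or value function is needed. A separate short argument extends the theorem to an arbitrary Banach space of primal variables.
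\end{abstract}

\section{Introduction}
\label{sec_intro}

The subject of this note is the equality of the two values
\begin{equation}
\lambda^*:=\sup_{x\in P}\ \inf_{\substack{y\in Y\\ L(y)=1}} a(x,y),
\qquad
\zeta^*:=\inf_{\substack{y\in Y\\ L(y)=1}}\ \sup_{x\in P}\ a(x,y).
\label{problem}
\end{equation}
Here $a$ is a bounded bilinear form on a product $X\times Y$ of Banach spaces, $L\in Y^*$ is nonzero, and $P\subset X$ is closed, convex and contains the origin. In perfect plasticity, $P$ consists of the admissible stresses, $L$ is the load, and $\lambda^*$ and $\zeta^*$ are the static and kinematic limit load factors \cite{Ch80,T85}. The set $P$ is typically unbounded, and the two factors can differ; see \cite{LSZ12} for masonry bodies.

Haslinger, Sysala and Repin \cite{HSR19} introduced an inf-sup condition on convex cones and used it to prove $\lambda^*=\zeta^*$ in plasticity. The abstract result is due to Sysala, Haslinger, Reddy and Repin \cite[Theorem 2.3]{SHRR20}, whose proof is the only one we know of in the literature. They study the least equilibrium residual $\varphi(\lambda)$ over $P$ as a function of the load factor $\lambda$. A first lemma gives the monotonicity and Lipschitz continuity of $\varphi$. A second one determines the zeros of $\varphi$ by applying the minimax theorem \cite[Proposition VI.2.3]{ET74} to a quadratic Lagrangian. A third one reduces the theorem to the attainment of the least residual, which finally follows from a coercivity estimate.

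We keep the residual minimization and the coercivity estimate of \cite{SHRR20}, and dispense with the three lemmas and the minimax theorem. They are replaced by the identity
$$\|r\|_Y^2=\lambda L(r)-\sup_{x\in P}a(x,r),$$
which is the first-order optimality condition for the least residual $r$. If $0\leq\lambda\leq\zeta^*$, the right-hand side is nonpositive by the definition of $\zeta^*$, and so $r=0$. This gives the equality of the two values and a dual solution at once.

The use of a least-squares residual as a test vector is a classical device. It underlies the geometric proofs of Farkas' lemma, see Dax \cite{Dax97} and Kager \cite{Kager22}, and we borrow it from there. Our contribution is the observation that it settles \eqref{problem} directly. Other general tools for such questions are closed-image criteria \cite{Kr61,CK77} and Fenchel--Rockafellar duality, recently applied to equations on cones in \cite{PTZ26}. The main proof needs neither.

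Section \ref{sec_problem} fixes the notation and states the theorem. Section \ref{sec_proof} contains the whole proof. The remaining material is supplementary: Section \ref{sec_general} removes the Hilbert structure of $Y$, and Section \ref{sec_examples} shows that reflexivity of $X$ and the inf-sup condition cannot be omitted.

\section{The primal and dual problems and the duality criterion}
\label{sec_problem}

We keep the labels of \cite{SHRR20} for the assumptions. The standing ones are:
\begin{itemize}
\item[(A1)] $X$ and $Y$ are real Banach spaces;
\item[(A2)] the form $a\colon X\times Y\to\mathbb R$ is bilinear and bounded, with norm $\|a\|$;
\item[(A3)] $L\in Y^*$ and $L\neq0$;
\item[(A4)] $P$ is a closed convex subset of $X$ containing $0$.
\end{itemize}
The primal problem is to minimize
$$\mathcal J(y):=\sup_{x\in P}a(x,y)$$
subject to $L(y)=1$, and its value is $\zeta^*$. Since $0\in P$, the functional $\mathcal J$ takes values in $[0,+\infty]$, and $\lambda^*\geq0$. Since $a(x,y)\leq\mathcal J(y)$ for $x\in P$, we also have $\lambda^*\leq\zeta^*$.

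The elements in equilibrium with the load $\lambda L$ form the set
$$\Lambda_\lambda:=\{x\in X\ |\ a(x,y)=\lambda L(y)\ \ \forall y\in Y\}.$$
For $x\in\Lambda_\lambda$, the inner infimum in the definition of $\lambda^*$ equals $\lambda$. Therefore
\begin{equation}
P\cap\Lambda_\lambda\neq\emptyset\quad\Longrightarrow\quad\lambda\leq\lambda^*.
\label{static}
\end{equation}
When $\lambda^*$ is finite, a \emph{solution of the dual problem} is an element of $P\cap\Lambda_{\lambda^*}$.

\begin{theorem}[{\cite[Theorem 2.3]{SHRR20}}]
\label{thm_main}
Suppose that (A1)--(A4) hold and that
\begin{itemize}
\item[(D1)] $X$ is reflexive;
\item[(D2)] $Y$ is a Hilbert space, with scalar product $(\cdot,\cdot)_Y$;
\item[(D3)] $P\subset P_A+P_C$ for a bounded closed convex set $P_A\subset X$ and a closed convex cone $P_C\subset P$;
\item[(D4)] there is $c_*>0$ such that
$$\sup_{y\in Y\setminus\{0\}}\frac{a(x_C,y)}{\|y\|_Y}\geq c_*\|x_C\|_X\qquad\forall x_C\in P_C.$$
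\end{itemize}
Then $\lambda^*=\zeta^*$, and the dual problem has a solution whenever this value is finite.
\end{theorem}

\section{The proof of Theorem \ref{thm_main}}
\label{sec_proof}

We use two textbook facts, both of which are also used in \cite{SHRR20}. One is the Riesz representation theorem. The other is that a continuous convex function on a nonempty closed convex subset of a reflexive Banach space attains its minimum if it is coercive, that is, if its sublevel sets are bounded \cite[Corollary 3.23]{Br11}.

\begin{proof}[Proof of Theorem \ref{thm_main}]
Write $a(x,y)=(Ax,y)_Y$ and $L(y)=(\ell,y)_Y$, where $A\colon X\to Y$ is bounded and linear and $\ell\in Y$. Fix a real number $\lambda$ with $0\leq\lambda\leq\zeta^*$. Then
\begin{equation}
\lambda L(y)\leq\mathcal J(y)\qquad\forall y\in Y.
\label{kinematic}
\end{equation}
For $L(y)>0$ this is the definition of $\zeta^*$ applied to $y/L(y)$, and for $L(y)\leq0$ it holds because $\mathcal J\geq0$.

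Let $\rho$ bound the norms of the elements of $P_A$. Splitting $x\in P$ as $x_A+x_C$ by (D3), and using $\|Ax_C\|_Y\geq c_*\|x_C\|_X$ from (D4), we get
$$\|Ax\|_Y\geq c_*\|x_C\|_X-\|A\|\rho\geq c_*\|x\|_X-(c_*+\|A\|)\rho.$$
Thus the continuous convex function $x\mapsto\|\lambda\ell-Ax\|_Y$ is coercive on $P$. By (D1) it has a minimizer $\bar x\in P$. Put $r:=\lambda\ell-A\bar x$.

For $x\in P$ and $0<t\leq1$, the point $\bar x+t(x-\bar x)$ lies in $P$, so
$$0\leq\|r-tA(x-\bar x)\|_Y^2-\|r\|_Y^2=-2t\,a(x-\bar x,r)+t^2\|A(x-\bar x)\|_Y^2.$$
Dividing by $t$ and letting $t\to0$ gives $a(x,r)\leq a(\bar x,r)$. Hence $\mathcal J(r)=a(\bar x,r)$, and
\begin{equation}
\|r\|_Y^2=(\lambda\ell-A\bar x,r)_Y=\lambda L(r)-\mathcal J(r).
\label{identity}
\end{equation}
By \eqref{kinematic}, $r=0$, which means that $\bar x\in P\cap\Lambda_\lambda$.

So \eqref{static} gives $\lambda\leq\lambda^*$ for every real $\lambda\in[0,\zeta^*]$. It follows that $\lambda^*=\zeta^*$, whether or not $\zeta^*$ is finite. If it is finite, the choice $\lambda=\zeta^*$ makes $\bar x$ a solution of the dual problem.
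\end{proof}

\begin{remark}
\label{rem_used}
The only properties of $P_A$ and $P_C$ used above are the inclusion $P\subset P_A+P_C$, the boundedness of $P_A$, and (D4).
\end{remark}

\begin{remark}
The derivation of \eqref{identity} is valid for every $\lambda\geq0$. If $r\neq0$, it gives $L(r)>0$ and
$$\zeta^*\leq\frac{\mathcal J(r)}{L(r)}=\lambda-\frac{\|r\|_Y^2}{L(r)}<\lambda.$$
In mechanical terms, either the stress $\bar x$ carries the load $\lambda L$, or its residual is a velocity field on which the power of this load exceeds the dissipation.
\end{remark}

\section{A generalization of Theorem \ref{thm_main}}
\label{sec_general}

Theorems 4.2 and 4.3 of \cite{SHRR20} treat, respectively, the space $Y=W^{1,p}$ and primal variables restricted to a cone in a Hilbert space. Both are contained in the next statement. Since no scalar product is available, we follow the classical closed-image method \cite{Kr61,CK77}. We use the Krein--\v Smulian theorem \cite[Theorem V.12.1]{Co90}: a convex subset of the dual of a Banach space is weak$^*$ closed if its intersection with every closed ball centred at $0$ is weak$^*$ closed.

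\begin{theorem}
\label{thm_general}
Suppose that (A1)--(A4), (D1) and (D3) hold. Let $Y_C\subset Y$ be a closed convex cone such that, for some $c_*>0$,
\begin{equation}
\sup_{y\in Y_C,\ \|y\|_Y\leq1}\bigl(-a(x_C,y)\bigr)\geq c_*\|x_C\|_X\qquad\forall x_C\in P_C.
\label{infsup_cone}
\end{equation}
Define $\lambda_C^*$ and $\zeta_C^*$ by \eqref{problem} with $Y_C$ in place of $Y$, where $\inf\emptyset=+\infty$. Then $\lambda_C^*=\zeta_C^*$, and for every real $\lambda\in[0,\zeta_C^*]$ there is $\bar x\in P$ with $a(\bar x,y)\geq\lambda L(y)$ for all $y\in Y_C$.
\end{theorem}

\begin{proof}
Consider the convex set
$$G:=\{(x,f)\in P\times Y^*\ |\ f(y)\leq a(x,y)\ \ \forall y\in Y_C\}$$
and its projection $D$ to $Y^*$. The set $G$ is closed in the product of the weak and weak$^*$ topologies. If $(x,f)\in G$ and $x=x_A+x_C$ as in (D3), then $-a(x_C,y)\leq a(x_A,y)-f(y)$ on $Y_C$. With $\rho$ as before, \eqref{infsup_cone} yields
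$$\|x\|_X\leq\rho+c_*^{-1}\bigl(\|a\|\rho+\|f\|_{Y^*}\bigr).$$
For each $R>0$, the part of $G$ where $\|f\|_{Y^*}\leq R$ is therefore compact, by (D1) and the Banach--Alaoglu theorem. Its projection $\{f\in D\ |\ \|f\|_{Y^*}\leq R\}$ is weak$^*$ compact. By the Krein--\v Smulian theorem, $D$ is weak$^*$ closed.

Let $\lambda\in[0,\zeta_C^*]$ be real and suppose that $\lambda L\notin D$. Separation in the weak$^*$ topology gives $y\in Y$ with $\sup_{f\in D}f(y)<\lambda L(y)$. As $0\in P$, the set $D$ contains the cone of all functionals that are nonpositive on $Y_C$. They must all be nonpositive at $y$, so $y\in Y_C$ by the bipolar theorem. The set $D$ also contains $a(x,\cdot)$ for every $x\in P$, so $0\leq\mathcal J(y)<\lambda L(y)$. Then $L(y)>0$ and $\zeta_C^*\leq\mathcal J(y)/L(y)<\lambda$, a contradiction.

Hence $\lambda L\in D$, which provides $\bar x$ and shows that $\lambda\leq\lambda_C^*$. Thus $\zeta_C^*\leq\lambda_C^*$, and the reverse inequality always holds.
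\end{proof}

Taking $Y_C=Y$ and testing with $\pm y$, we see that Theorem \ref{thm_main} remains true without (D2).

\section{Examples}
\label{sec_examples}

In Section \ref{sec_proof}, the assumptions (D1) and (D4) serve only to produce the minimizer $\bar x$. We show that neither can be omitted. A linear functional is bounded below on the hyperplane $\{L=1\}$ only if it vanishes on $\ker L$, and hence is a multiple of $L$. Consequently, $\lambda^*=0$ whenever $P\cap\Lambda_\lambda=\emptyset$ for all $\lambda\neq0$.

\subsection{A gap without reflexivity}

Let $X=c_0$ and $Y=\ell^2$. Let $P=P_A$ be the closed unit ball of $X$, let $P_C=\{0\}$, and set
$$a(x,y)=\sum_{n\geq1}\frac{x_ny_n}{n},\qquad L(y)=\sum_{n\geq1}\frac{y_n}{n}.$$
All assumptions except (D1) hold. Here $\mathcal J(y)=\sum_n|y_n|/n$, so $\zeta^*=1$. An element of $\Lambda_\lambda$ satisfies $x_n=\lambda$ for all $n$, which in $c_0$ forces $\lambda=0$. Thus $\lambda^*=0$.

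\subsection{A gap without the inf-sup condition}

Let $X=\mathbb R^3$ and $Y=\mathbb R^2$ carry the Euclidean norms, let $P_A=\{0\}$, and set
$$P=P_C=\{x\ |\ x_2\geq0,\ x_3\geq0,\ x_1^2\leq x_2x_3\},\qquad a(x,y)=x_1y_1+x_2y_2,\qquad L(y)=y_1.$$
All assumptions except (D4) hold. The points $(t,1,t^2)\in P$, $t>0$, show that $\mathcal J(y)=+\infty$ when $y_1=1$, so $\zeta^*=+\infty$. An element of $P\cap\Lambda_\lambda$ has $x_1=\lambda$ and $x_2=0$, which forces $\lambda=0$. Thus $\lambda^*=0$.

\begin{remark}
In \cite[Theorem 4.1]{SHRR20}, (D4) is imposed only in the quotient of $X$ by $H:=\{x\in X\ |\ a(x,\cdot)=0\}$. The last example satisfies this weaker condition with $c_*=1$, because the quotient norm of $x$ is $(x_1^2+x_2^2)^{1/2}$. So that statement, in the version cited, needs a further hypothesis: the image of $P$ in $X/H$ need not be closed. If it is closed, the conclusion follows from Theorem \ref{thm_main} and Remark \ref{rem_used}, applied in the reflexive space $X/H$.
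\end{remark}

\section{Conclusion}

The duality theorem of \cite{SHRR20} follows from a single minimization. The inf-sup condition and reflexivity give an admissible element with the least equilibrium residual. The optimality condition then forces this residual to vanish for every load factor up to and including the kinematic limit.

\end{document}
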